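# MoMo as a Kepler Problem: A Sharp Threshold for Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** MoMo equips momentum with a Polyak-type learning rate. Without a cap on that rate, its only parameter is the momentum coefficient $\beta$. We ask what the method becomes as $\beta\to1$, and how close to one $\beta$ must be for the limit to govern the iterates. On a quadratic loss, the limit is the anisotropic Kepler problem at zero energy, with the gradient average as the orbiting body. For condition number $\kappa$, the limit takes over at $1-\beta\asymp\kappa^{-3/4}$. If $1-\beta\ll\kappa^{-3/4}$, MoMo converges with asymptotic factor $\beta^{1/3+o(1)}$ from every starting point, whatever the spectrum. If $1-\beta\gg\kappa^{-3/4}$, its worst-case complexity is $\Theta(\kappa)$, already in the plane. Momentum therefore accelerates MoMo, and the best complexity over all $\beta$ is $\Theta(\kappa^{3/4})$. The accelerated rate persists asymptotically for smooth, strongly convex losses that have a Hessian at the minimizer.

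## 1 Introduction

Momentum reduces the cost of minimizing a quadratic from order $\kappa$ to order $\sqrt\kappa$, provided that the learning rate and the momentum coefficient are tuned together (Polyak, 1964). The MoMo method of Schaipp et al. (2024) computes its learning rate from a model of the loss instead. It works well in their experiments, but their guarantee deteriorates as $\beta$ grows, and they note that they cannot show a theoretical benefit of momentum.

Here we study the regime $\beta\to1$, where that guarantee degenerates. The learning rate of MoMo turns out to enforce a conservation law, which determines the complexity of the method.

### 1.1 The Uncapped Method

Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $\kappa=L/\mu$. We run Algorithm 1 of Schaipp et al. (2024) with exact gradients and with the settings of their convergence theorem: the optimal value is known and $\alpha_k=+\infty$. We normalize $x^*=0$ and $f^*=0$, and assume $x^1\neq0$.

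Write $f_k=f(x^k)$, $g_k=\nabla f(x^k)$ and $\varepsilon=1-\beta\in(0,1]$. Starting from $\bar f_1=f_1$ and $d_1=g_1$, the method maintains
$$\bar f_k=\beta\bar f_{k-1}+\varepsilon f_k,\qquad d_k=\beta d_{k-1}+\varepsilon g_k .$$
With $\rho_{j,k}$ the weights of these averages, its linear model and its step are
$$\ell_k(x)=\sum_{j\le k}\rho_{j,k}\big(f_j+\langle g_j,x-x^j\rangle\big),\qquad x^{k+1}=x^k-\tau_kd_k,\qquad \tau_k=\frac{(\ell_k(x^k))_+}{\|d_k\|^2}.$$
The first step is a Polyak step. Each step ends on the hyperplane $\ell_k=0$, so $\ell_k(x^k)=\varepsilon f_k$ for $k\ge2$, as Schaipp et al. observe. Setting $m_k=d_k/\varepsilon$ and $t_k=\varepsilon\tau_k$, we get for $k\geq2$
$$m_k=\beta m_{k-1}+g_k,\qquad x^{k+1}=x^k-t_km_k,\qquad t_k=\frac{f_k}{\|m_k\|^2}.\tag{1}$$

A *quadratic* is a loss $f(x)=\frac12\langle x,Ax\rangle$, in any dimension, where $A$ is symmetric with spectrum in $[\mu,L]$. The letters $c,C$ and the symbols $O,\Theta$ refer to positive absolute constants unless stated otherwise. The decisive parameter is
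$$\eta:=(1-\beta)\,\kappa^{3/4}.$$

### 1.2 Background and Contributions

**Polyak steps with momentum.** Up to initialization, (1) is the ALR-MAG method of Wang et al. (2023). Their Theorem 4.4, which needs only convexity, smoothness and quadratic growth, gives complexity $O(\kappa/(1-\beta))$. This is the best bound we know of for the recursion. Oikonomou and Loizou (2025) and Zhang et al. (2026) give non-accelerated guarantees for related heavy-ball rules. For $\beta=0$, the order $\kappa$ is tight on a planar quadratic (He et al., 2025).

*Contributions.* For smooth, strongly convex losses we replace the product $\kappa/(1-\beta)$ by the sum $\kappa+1/(1-\beta)$. For quadratics we show that the term $\kappa$ disappears when $\eta\le c$ and is unavoidable when $\eta\ge C$.

**Acceleration with a known optimal value.** Barré et al. (2020) use $f^*$ to set the momentum of Nesterov's method, keeping the learning rate $1/L$. Goujaud et al. (2022) adapt both heavy-ball parameters and obtain a method of conjugate-gradient type on quadratics.

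*Contributions.* We show that MoMo accelerates without modification, given only an upper bound on $\kappa$. We also show that no choice of $\beta$ gives it the order $\sqrt\kappa$ that those specialized quadratic solvers attain.

**Conserved quantities.** Modified energies are a standard tool in numerical integration (Hairer et al., 2006). Muehlebach and Jordan (2021) and Orvieto (2026) apply them to momentum with a constant learning rate. Orvieto also obtains an upper bound of order $\kappa^{3/4}$, there caused by the variation of the Hessian. De Luca et al. (2023) design optimizers that conserve a power of the loss times the squared norm of the momentum.

*Contributions.* We find such a conserved product inside MoMo. We then construct a modified energy for its state-dependent learning rate, and show that the method's own dissipation absorbs the discretization error. This costs no logarithmic factor in the admissible learning rate.

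## 2 A Conservation Law for Momentum Models

### 2.1 Deriving the Kepler Problem

This subsection is motivation and is not used in the proofs. MoMo is an Euler-type scheme with time step $\varepsilon$ for
$$\dot d=\nabla f(x)-d,\qquad \dot x=-\frac{f(x)}{\|d\|^2}\,d .$$
Along this flow,
$$\frac{\mathrm d}{\mathrm ds}\log\big(f(x)\|d\|\big)=-\frac{\langle\nabla f,d\rangle}{\|d\|^2}+\frac{\langle\nabla f-d,d\rangle}{\|d\|^2}=-1 .$$
Hence $f(x)\|d\|=I_0e^{-s}$ for every loss. Put $T=e^s$ and $q=Td$. For a quadratic,
$$\frac{\mathrm dq}{\mathrm dT}=Ax,\qquad \frac{\mathrm dx}{\mathrm dT}=-I_0\frac{q}{\|q\|^3},\qquad \frac12\langle x,Ax\rangle-\frac{I_0}{\|q\|}=0 .$$
This is the anisotropic Kepler problem (Gutzwiller, 1973) at zero energy. The gradient average is the position and the iterate is the momentum.

The picture suggests two exponents. A body on a parabolic escape orbit has speed of order $T^{-1/3}$, which suggests $\|x^k\|\approx\beta^{k/3}$. Next, in units where $L=\bar f_k=1$, Lemma 2.1 below lets $\|d_k\|$ fall to order $\kappa^{-1/2}$. By Kepler's scaling, a passage at distance $r$ takes time $r^{3/2}$. Resolving the closest passage therefore requires $\varepsilon\lesssim\kappa^{-3/4}$.

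### 2.2 The Law in Discrete Time

We first record some elementary bounds (proof in Appendix A).

**Lemma 2.1.** The vectors $x^k$ and $d_k$ never vanish, and
$$\|x^{k+1}\|^2\le(1-\mu\tau_k)\|x^k\|^2,\qquad \|d_k\|\ge\tfrac\mu2\|x^k\|,\qquad \|d_k\|^2\le2L\bar f_k .$$
For a quadratic, also $\langle d_k,x^{k+1}\rangle=\bar f_k$ and $\|d_k\|^2\ge\frac\mu2\bar f_k$.

Define $I_k:=f_k\|d_k\|$. The next two lemmas are discrete versions of the conservation law (proofs in Appendix B).

**Lemma 2.2.** For $k\ge2$, we have $I_{k+1}\le e^{-\varepsilon/2+23Lt_k}I_k$.

This gives decay only when $Lt_k\lesssim\varepsilon$. For quadratics, it suffices that $Lt_k$ stays below a small constant.

**Lemma 2.3.** There is an absolute constant $\delta_0>0$ with the following property. Let $f$ be a quadratic, $\varepsilon\le\delta\le\delta_0$ and $2\le a\le b$. If a sequence obeys (1) and $Lt_k\le\delta^2$ for $a\le k\le b$, then
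$$I_b\le2\,e^{-(1-C\delta)\varepsilon(b-a)}I_a .$$

## 3 Convergence Analysis

The proofs for this section are in Appendix C. The first result holds for every $\beta\in[0,1)$.

**Theorem 3.1.** Let $f$ be $L$-smooth and $\mu$-strongly convex. For $k\ge2$,
$$\|x^k\|\le(2\kappa^2)^{1/3}\exp\Big(-\frac{k-2}{92\kappa+6/(1-\beta)}\Big)\|x^1\| .$$

For quadratics and small $\eta$, the condition number leaves the exponent.

**Theorem 3.2.** Let $f$ be a quadratic and $\eta\le c$. For every $x^1$ and every $k\ge1$,
$$\|x^k\|\le2\kappa\exp\Big(-\frac{1-C\eta}{3}\,(1-\beta)\,k\Big)\|x^1\| .$$

Thus $\beta=1-c\kappa^{-3/4}$ reaches relative accuracy $\theta$ within $O(\kappa^{3/4}\log(2\kappa/\theta))$ iterations. The acceleration survives beyond quadratics.

**Corollary 3.3.** Let $f$ be smooth and strongly convex. Assume that $\nabla f$ is differentiable at $x^*$, and let $\kappa_*$ be the condition number of $\nabla^2f(x^*)$. If $(1-\beta)\kappa_*^{3/4}\le c$, then $\sup_k e^{(1-\beta)k/4}\|x^k\|<\infty$ for every $x^1$.

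No closeness to the minimizer is needed. In contrast, the heavy-ball method with Polyak's tuning can cycle on such losses (Lessard et al., 2016).

## 4 Matching Lower Bounds

The proofs for this section are in Appendix D. First, the exponent $1/3$ cannot be improved on any instance.

**Lemma 4.1.** For every quadratic, every $\beta$ and every $x^1\ne0$, we have $\limsup_k\|x^k\|^{1/k}\ge\beta^{1/3}$.

Second, once close passages are unresolved, the whole gain can be lost.

**Theorem 4.2.** Let $\eta\ge C$ and $f(y,z)=\frac12(y^2+z^2/\kappa)$. There is a starting point $x^1\in\mathbb R^2\setminus\{0\}$ such that
$$\|x^k\|\ge\tfrac13e^{-Ck/\kappa}\|x^1\|\qquad\text{for all }k\geq1 .$$

To combine the results, define the worst-case asymptotic number of iterations per factor $e$ in accuracy,
$$\mathcal N(\kappa,\beta):=\Big(\inf_{f,\,x^1}\ \liminf_{k\to\infty}\ -\tfrac1k\log\|x^k\|\Big)^{-1},$$
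where $f$ ranges over quadratics with $L/\mu=\kappa$.

**Theorem 4.3.** For all sufficiently large $\kappa$,
$$\mathcal N(\kappa,\beta)=\begin{cases}\dfrac{3+O(\eta)}{1-\beta}&\text{if }1-\beta\le c\,\kappa^{-3/4},\\[2ex] \Theta(\kappa)&\text{if }1-\beta\ge C\kappa^{-3/4},\end{cases}\qquad\text{and}\qquad \inf_{\beta\in[0,1)}\mathcal N(\kappa,\beta)=\Theta(\kappa^{3/4}).$$

Changing $1-\beta$ by a constant factor can therefore change the worst-case complexity by a factor of order $\kappa^{1/4}$.

**Remark 4.4.** The starting point in Theorem 4.2 is selected by nested intervals. We make no claim about typical starting points when $\eta\ge C$, and we do not locate the transition inside the window $c<\eta<C$.

## 5 Conclusion

With large momentum, the learning rate of MoMo makes the product of the loss and the norm of the gradient average decay at a prescribed speed. On quadratics this gives the universal factor $\beta^{1/3}$, as long as the steps resolve the close passages of the underlying Kepler orbit. That requirement fixes the optimal complexity at $\Theta(\kappa^{3/4})$. Mini-batch noise and a finite cap $\alpha_k$ are not covered by this analysis.

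## A Auxiliary Lemmas

**Proof of Lemma 2.1.** We argue by induction on $k$. Strong convexity gives
$$b_k:=-\ell_k(0)=\sum_j\rho_{j,k}\big(\langle g_j,x^j\rangle-f_j\big)\ge\frac\mu2\sum_j\rho_{j,k}\|x^j\|^2\ge\frac\mu2\|x^k\|^2>0 .$$
Since $\ell_k(x^k)>0>\ell_k(0)$, we have $d_k\ne0$. Since $\ell_k(x^{k+1})=0$, we have $\langle d_k,x^{k+1}\rangle=b_k$. Hence $x^{k+1}\ne0$ and
$$\|x^k\|^2\ge\|x^{k+1}\|^2+2\tau_kb_k,\qquad \|d_k\|\ge b_k/\|x^k\| .$$
This proves the first two bounds. The third follows from Jensen's inequality and $\|g_j\|^2\le2Lf_j$. For a quadratic, $b_k=\bar f_k$, which gives the remaining claims. ∎

For a quadratic, define
$$\xi_k=\frac{A^{1/2}x^k}{\sqrt{f_k}},\qquad \pi_k=\frac{m_k}{\|m_k\|},\qquad \Omega_k=(t_kA)^{1/2},\qquad s_k=\big\langle\xi_k-\tfrac12\Omega_k\pi_k,\ \Omega_k\pi_k\big\rangle .$$
Then $\|\xi_k\|^2=2$ and $\|\pi_k\|=1$. With $\xi_k^+=\xi_k-\Omega_k\pi_k$, recursion (1) reads
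$$A^{1/2}x^{k+1}=\sqrt{f_k}\,\xi_k^+,\qquad m_{k+1}=\|m_k\|\,(\beta\pi_k+\Omega_k\xi_k^+).\tag{2}$$

**Lemma A.1.** If $Lt_k\le3$, then $s_k=O(\sqrt{Lt_k})$ and
$$\frac{f_{k+1}}{f_k}=1-s_k,\qquad\frac{\|m_{k+1}\|^2}{\|m_k\|^2}=1+2s_k+O(\varepsilon+Lt_k),\qquad \frac{I_{k+1}^2}{I_k^2}=1+O(\varepsilon+Lt_k).$$

*Proof.* Take squared norms in (2) and use $\|\Omega_k\|^2\le Lt_k$. The terms linear in $s_k$ cancel in the last ratio. ∎

## B Proofs for the Conservation Law

### B.1 Proof of Lemma 2.2

Let $r=f_{k+1}/f_k$ and $u=Lt_k$. Convexity gives $f_k\ge f_{k+1}+t_k\langle g_{k+1},m_k\rangle$, that is,
$$\langle g_{k+1},m_k\rangle\le(1-r)\|m_k\|^2.$$
Smoothness gives $\|g_{k+1}\|^2\le2ur\|m_k\|^2$ and $r\le1+\sqrt{2u}+u/2\le2+u$. As $r^2(3-2r)\le1$ for $r\ge0$,
$$\frac{I_{k+1}^2}{I_k^2}\le r^2\big(\beta^2+2\beta(1-r)+2ur\big)\le\beta+2u(2+u)^3\le e^{-\varepsilon}\big(1+44ue^{3u/2}\big)\le e^{-\varepsilon+46u}.\qquad∎$$

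### B.2 Proof of Lemma 2.3

For a function $\varphi(z)$ analytic at zero, put $\varphi_k=\varphi(t_kA)$ and
$$X_k[\varphi]=\langle\xi_k,\varphi_k\xi_k\rangle,\qquad P_k[\varphi]=\langle\pi_k,\varphi_k\pi_k\rangle,\qquad S_k[\varphi]=\big\langle\xi_k-\tfrac12\Omega_k\pi_k,\ \varphi_k\Omega_k\pi_k\big\rangle .$$
Thus $X[1]=2$, $P[1]=1$ and $S[1]=s$. For $a<k\le b$ let
$$e_k=\varepsilon+\Big|\log\frac{f_k}{f_{k-1}}\Big|+\Big|\log\frac{\|m_k\|^2}{\|m_{k-1}\|^2}\Big|,\qquad \nu_k=\log\frac{t_k}{t_{k-1}} .$$
By Lemma A.1, $|\nu_k|\le e_k=O(\delta)$. We write $\|\cdot\|_2$ for the $\ell^2$ norm in $k$, and set $B=1+\|e\|_2$ and $n=b-a$.

**Step 1: comparison with a frozen map.** Let $\Phi_k(\xi,\pi)=(\xi^+,\pi+\Omega_k\xi^+)$, where $\xi^+=\xi-\Omega_k\pi$. By (2),
$$(\xi_{k+1},\pi_{k+1})=\Phi_k(\xi_k,\pi_k)+O(e_{k+1}),\qquad(\xi_{k-1},\pi_{k-1})=\Phi_k^{-1}(\xi_k,\pi_k)+O(e_k).\tag{3}$$
Consider one eigencoordinate, in which $\Omega_k$ equals $\omega$, and put $z=\omega^2$. Let $\sigma=\omega\pi(\xi-\omega\pi/2)$, and let $\sigma^\pm$ be its values after applying $\Phi_k^{\pm1}$. Direct expansion shows that $\Phi_k$ preserves $\xi^2+\pi^2-\omega\xi\pi$, and that
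$$2\sigma-\sigma^+-\sigma^-=z(4-z)\,\sigma,\qquad z(1-\tfrac z2)(\pi^2-\xi^2)=\sigma^--(1-z)\sigma .\tag{4}$$

**Step 2: the higher moments are small in $\ell^2$.** Let $Y(z)=z(4-z)$. Put $S^j_k=S_k[Y^j]$ for $a\le k\le b$, and $S_k^j=0$ for other integers $k$. Define $r^j$ by
$$2S_k^j-S_{k+1}^j-S_{k-1}^j=S_k^{j+1}+r_k^j,\qquad k\in\mathbb Z .$$
On $[0,\delta^2]$, both $Y^j$ and $z(Y^j)'$ are bounded by $(8\delta^2)^j$. So (3), the bound $|\nu_k|\le e_k$ and the first identity in (4) give
$$|r_k^j|\le C\delta(8\delta^2)^j(e_k+e_{k+1})\qquad(a<k<b).$$
At most four other entries are nonzero, and each is at most $C\delta(8\delta^2)^j$ in size. Hence $\|r^j\|_2\le C\delta(8\delta^2)^jB$. Also $\|S^0\|_2\le CB$, by Lemma A.1.

Take Fourier transforms in $k$. With $y(\vartheta)=2-2\cos\vartheta$, we get $\hat S^{j+1}=y\hat S^j-\hat r^j$. Where $y\le\delta$, iterate forward:
$$\hat S^j=y^j\hat S^0-\sum_{i<j}y^{j-1-i}\hat r^i .$$
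Where $y>\delta$, iterate backward. Since $|\hat S^i|\le C(n+1)(4\delta^2)^i$, we have $y^{-i}\hat S^i\to0$, and so
$$\hat S^j=\sum_{i\ge j}y^{j-1-i}\hat r^i .$$
Plancherel's identity now gives
$$\|S^j\|_2\le\delta^j\|S^0\|_2+\sum_{i\ge0}\delta^{j-1-i}\|r^i\|_2\le C\delta^jB\qquad(j\ge0).\tag{5}$$
Summation by parts then yields
$$\sum_{a<k\le b}(s_k-s_{k-1})^2\le\langle S^0,S^1+r^0\rangle\le C\delta B^2.\tag{6}$$

**Step 3: consequences.** For sequences on $a<k\le b$, write $u\simeq v$ if $\|u-v\|_2=O(\sqrt\delta B)$. By (6), $s_{k-1}\simeq s_k$. Only finitely many fixed functions $\varphi$ occur below, so all constants remain absolute.

Each such $\varphi$ is a convergent power series in $Y$ near zero. Hence (5) gives
$$S[\varphi]\simeq\varphi(0)\,s .\tag{7}$$
If $\varphi(0)=0$, let $\psi=\varphi/(z(1-z/2))$. The second identity in (4), with (3) and (7), gives
$$P_k[\varphi]-X_k[\varphi]=S_{k-1}[\psi]-S_k[(1-z)\psi]+O(\delta e_k)\simeq0 .\tag{8}$$
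Next,
$$\frac{\beta^2\|m_{k-1}\|^2}{\|m_k\|^2}=\|\pi_k-\Omega_k\xi_k\|^2=1-2s_k-P_k[z]+X_k[z].$$
Taking logarithms and using (8) and Lemma A.1, we obtain
$$\log\frac{\|m_k\|^2}{\|m_{k-1}\|^2}\simeq2s_k-2\varepsilon,\qquad\log\frac{f_k}{f_{k-1}}\simeq-s_k,\qquad\nu_k\simeq2\varepsilon-3s_k .\tag{9}$$
Thus $B\le1+C\|s\|_2+C\varepsilon\sqrt n+C\sqrt\delta B$. For small $\delta_0$ this gives
$$B^2\le C\big(1+\|s\|_2^2+\varepsilon^2n\big).\tag{10}$$

**Step 4: the modified energy.** Let $\Gamma(z)=\sum_jc_jz^j$, where $c_0=1$ and $c_j=\frac{3j-1}{12j+2}c_{j-1}$. The series converges for $|z|<4$. Put $\Gamma_1=\frac23\Gamma+z\Gamma'$ and $\Gamma_2=-\frac13\Gamma+z\Gamma'$. The recursion for $c_j$ says exactly that
$$(1-\tfrac z2)\Gamma_1+\Gamma_2=\tfrac13 .\tag{11}$$
With $\Gamma$ evaluated at $tA$, define
$$W(t;x,m)=t^{-1/3}\big[t\langle m,\Gamma m\rangle+\langle x,A\Gamma x\rangle-t\langle m,A\Gamma x\rangle\big],\qquad V_k=W(t_k;x^k,m_k).$$
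Then
$$V_k=(3+O(\delta))\,t_k^{-1/3}f_k=(3+O(\delta))(I_k/\varepsilon)^{2/3}.\tag{12}$$

We pass from $V_{k-1}$ to $V_k$ in two stages. The invariant of Step 1 gives $W(t_{k-1};x^k,m_{k-1}+Ax^k)=V_{k-1}$. Subtracting $\varepsilon m_{k-1}$ from the last argument changes $W$ by $(-2+O(\delta))\,\varepsilon\,t_{k-1}^{-1/3}f_{k-1}$. Therefore
$$\log W(t_{k-1};x^k,m_k)=\log V_{k-1}-\tfrac23\varepsilon+O(\delta\varepsilon).\tag{13}$$

It remains to change $t_{k-1}$ to $t_k$. Let $F_k(h)=W(t_ke^h;x^k,m_k)/(t_k^{-1/3}f_k)$ and $G_k=\log F_k$. On $|h|\le1$, we have $F_k(h)=e^{2h/3}+2e^{-h/3}+O(\delta)$, with the same error bound for the first two derivatives. Hence $G_k''(h)=\frac29+O(\delta)$ for $h=O(\delta)$.

Differentiating at zero, and using (11), (7) and (8) with $\varphi=\Gamma_2+\frac13$, gives
$$\begin{aligned}F_k'(0)&=P_k[(1-\tfrac z2)\Gamma_1]+X_k[\Gamma_2]-S_k[\Gamma_1]\\&=\big(\tfrac23P_k[1]-\tfrac13X_k[1]\big)+X_k[\varphi]-P_k[\varphi]-S_k[\Gamma_1]\ \simeq\ -\tfrac23s_k .\end{aligned}$$
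The first bracket vanishes precisely because $t_k$ is the MoMo learning rate. Thus $G_k'(0)\simeq-\frac29s_k$. Taylor's formula, (9) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\sum_k\big(G_k(0)-G_k(-\nu_k)\big)&=-\tfrac19\sum_k\nu_k(2s_k+\nu_k)+O(\sqrt\delta B^2)\\&=-\tfrac13\|s\|_2^2+O(\delta\varepsilon n)+O(\sqrt\delta B^2).\end{aligned}$$
Adding (13) and inserting (10),
$$\log\frac{V_b}{V_a}\le-\tfrac23(1-C\delta)\varepsilon n-\big(\tfrac13-C\sqrt\delta\big)\|s\|_2^2+C\sqrt\delta .$$
For small $\delta_0$ the middle term is nonpositive, and (12) finishes the proof. ∎

## C Proofs for Convergence Analysis

### C.1 Proof of Theorem 3.1

Let $\Lambda=\log(\|x^1\|/\|x^k\|)$. Lemma 2.1 gives
$$\sum_{j=2}^{k-1}Lt_j=\varepsilon\kappa\sum_{j=2}^{k-1}\mu\tau_j\le2\varepsilon\kappa\Lambda,\qquad I_k\ge\frac{\mu^2}4\|x^k\|^3,\qquad I_2\le\frac{L^2}2\|x^1\|^3 .$$
By Lemma 2.2,
$$-3\Lambda-\log(2\kappa^2)\le\log(I_k/I_2)\le-\varepsilon(k-2)/2+46\varepsilon\kappa\Lambda.$$
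Solving for $\Lambda$ proves the claim. ∎

### C.2 Proof of Theorem 3.2

We prove a slightly more general statement, which is needed for Corollary 3.3. Call a triple $(x,d,\bar f)$ *admissible* if
$$\langle d,x\rangle=\bar f>0,\qquad\|d\|^2\le2L\bar f,\qquad\mu\|x\|^2\le2\bar f .$$
Start (1) from any admissible $(x^2,d_1,\bar f_1)$. Let $D$ satisfy $\|x^2\|\le D$ and $\bar f_1\le LD^2/2$. The MoMo initialization qualifies, with $D=\|x^1\|$.

Admissibility of $(x^{k+1},d_k,\bar f_k)$ is preserved. Indeed,
$$\langle d_k,x^{k+1}\rangle=\beta\bar f_{k-1}+2\varepsilon f_k-\varepsilon f_k=\bar f_k,$$
so $\|x^{k+1}\|\le\|x^k\|$. Averaging gives $\|d_k\|^2\le2L\bar f_k$ and $\mu\|x^k\|^2\le2\bar f_k$. As in Lemma 2.1, it follows for $k\geq2$ that
$$\|d_k\|^2\ge\tfrac\mu2\bar f_k,\qquad \tfrac14\mu^2\|x^k\|^3\le I_k\le\tfrac12L^2D^3 .\tag{14}$$

**Step 1: a calm index occurs early.** Call $k\ge2$ *calm* if $f_k\le2\bar f_k$. At a calm index, $I_k\le2\sqrt{2L}\,\bar f_k^{3/2}$. At any other index,
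$$\bar f_k>\frac{1-\varepsilon}{1-2\varepsilon}\bar f_{k-1}\ge e^\varepsilon\bar f_{k-1}.$$
We have $f_k\le\frac L2\|x^2\|^2\le\kappa\bar f_1$ for all $k\ge2$, and so $\bar f_k\le\kappa\bar f_1$. The first calm index $a$ therefore exists and satisfies $e^{\varepsilon(a-2)}\le\kappa$.

**Step 2: the learning rate stays small.** We claim that $Lt_k\le16\eta^2$ for all $k\ge a$. By (14),
$$t_k=\varepsilon^2I_k/\|d_k\|^3\le\varepsilon^2I_k(\mu\bar f_k/2)^{-3/2}.$$
So the claim at $k$ follows from
$$I_k\le4\sqrt{2L}\,\bar f_k^{3/2}.\tag{15}$$
This holds at $k=a$. Suppose that the claim holds on $[a,k-1]$. For small $c$, Lemma A.1 gives $t_k\le2t_{k-1}$, so Lemma 2.3 applies on subintervals of $[a,k]$ with $\delta=6\eta$. Let $j\le k$ be the last calm index. Then $\bar f_j\le\bar f_k$ and $I_k\le2I_j$, which proves (15).

**Step 3: conclusion.** Apply Lemma 2.3 on $[a,k]$. With (14) and Step 1,
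$$\|x^k\|^3\le4\kappa^2e^{-(1-C\eta)\varepsilon(k-a)}D^3\le8\kappa^3e^{-(1-C\eta)\varepsilon k}D^3 .$$
For $k<a$ the right-hand side exceeds $D^3$, so the bound holds there as well. ∎

### C.3 Proof of Corollary 3.3

Let $A=\nabla^2f(0)$ have extreme eigenvalues $\mu_*$ and $L_*$. Run (1) on the quadratic with Hessian $A$, from any triple with $\bar f=1$ that is admissible for $\mu_*,L_*$. By Appendix C.2 with $D^2=2/\mu_*$ and $c$ small, the loss after $j$ steps is at most $C_Ae^{-0.6\varepsilon j}$, where $C_A$ depends only on $A$. So there is an $n$, independent of the triple, such that $\bar f\le\frac12e^{-\varepsilon n/2}$ after $n$ steps.

Now consider the run on $f$. We claim that
$$\bar f_{k+n}\le e^{-\varepsilon n/2}\bar f_k\quad\text{for all large $k$ with }\bar f_k\ge e^{-\varepsilon k/2}.$$
Suppose not. The pairs $(x^{k+1},d_k)/\bar f_k^{1/2}$ are bounded, so they converge to some $(x,d)$ along a subsequence of violating indices.

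By Theorem 3.1, $x^j\to0$. Hence
$$\langle g_j,x^j\rangle=(2+o(1))f_j,\qquad\|g_j\|^2\le(2L_*+o(1))f_j,\qquad\mu_*\|x^j\|^2\le(2+o(1))f_j .$$
Average these relations with the weights $\rho_{j,k}$. Any fixed number of initial terms contributes at most a constant times $\beta^k$, which is $o(\bar f_k)$ along the subsequence. Using $\langle d_k,x^{k+1}\rangle=b_k$ from Appendix A, Jensen's inequality and the monotonicity of $\|x^j\|$, we see that $(x,d,1)$ is admissible for $\mu_*,L_*$.

As $\lambda\to0$, the losses $\lambda^{-2}f(\lambda\,\cdot)$ and their gradients converge locally uniformly to the quadratic and its gradient. The update is continuous wherever the new gradient average is nonzero, which holds along admissible runs. So the next $n$ rescaled steps converge to the quadratic run from $(x,d,1)$. This contradicts the choice of $n$ and proves the claim.

For every $k$ we also have $\bar f_{k+n}\le\kappa\bar f_k$, as in Step 1 above. Thus $u_k=e^{\varepsilon k/2}\bar f_k$ satisfies $u_{k+n}\le\max\{u_k,\kappa e^{\varepsilon n/2}\}$ for large $k$, and is bounded. Finally, $\mu\|x^k\|^2\le2\bar f_k$. ∎

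## D Proofs for the Lower Bounds

### D.1 Proof of Lemma 4.1

Assume $\beta>0$, the other case being trivial. For $k\ge2$, we have $\langle d_k,x^k\rangle=\bar f_k+\varepsilon f_k$ and $\langle d_k,x^{k+1}\rangle=\bar f_k$. The step changes only the component along $d_k$, and multiplies it by
$$\frac{\bar f_k}{\bar f_k+\varepsilon f_k}\ge1-\frac{\varepsilon f_k}{\bar f_k}=\frac{\beta\bar f_{k-1}}{\bar f_k}.$$
Hence $\bar f_k\|x^{k+1}\|\ge\beta^{k-1}\bar f_1\|x^2\|$. If the lemma failed, $\|x^k\|/r^k$ would be bounded for some $r\in(\beta^{1/2},\beta^{1/3})$. Then $\bar f_k/r^{2k}$ would be bounded too, contradicting $r^3<\beta$. ∎

### D.2 Proof of Theorem 4.2

We construct a run in which the coordinate $y$ repeatedly crosses the valley and is then thrown up the opposite side by one large step. Each such *flight* takes at least $1/\varepsilon$ iterations, but has total learning rate $\sum t_k=O(1)$.

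Here $L=1$ and $\mu=1/\kappa$. Write $x^k=(y_k,z_k)$, $m_k=(p_k,w_k)$ and $v_k=\mu z_k^2/2$. Recursion (1) becomes
$$y_{k+1}=y_k-t_kp_k,\quad p_{k+1}=\beta p_k+y_{k+1},\qquad z_{k+1}=z_k-t_kw_k,\quad w_{k+1}=\beta w_k+\mu z_{k+1}.$$
Put $H=\varepsilon^{-1/3}\ge1$ and $\zeta=\eta^{-2/3}$. Then $\sqrt\mu/\varepsilon=\zeta H$ and $\mu/\varepsilon\le\zeta^2$. We may assume that $\zeta$ is smaller than any given absolute constant.

A state at time $k\ge2$ is a *launch of height* $K\ge1$ if
$$z_k>0,\qquad0\le w_k\le2\mu z_k/\varepsilon,\qquad|y_k|=KH\sqrt{v_k},\qquad p_k/y_k\in[\tfrac34,1].$$
The method commutes with scaling of $x$ and with reflection of $y$. After shifting the time index, we can therefore *normalize* a launch to occur at time $0$ with $v_0=1$ and $y_0>0$. The run is *in flight at time $k$* if $p_0,\dots,p_k>0$. Define
$$E_j=f_j\max\{\|m_j\|,\sqrt{f_j}\}.$$

**Lemma D.1.** There is an absolute constant $C_1\ge3$ with the following property. Let $R\ge1$, and let $\zeta$ be small enough in terms of $R$. If a normalized launch of height $K$ is in flight at time $k\le R/\varepsilon$, then:

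- (a) $\sum_{j<k}t_j\le3+R$. For $j\le k$, we have $0.9z_0\le z_j\le z_0$ and $0\le w_j\le2\mu z_0/\varepsilon\le3\zeta H$.
- (b) $E_k\ge e^{-C_1(1+\varepsilon k)}K^3H^3$.
- (c) $k<C_1K^6/\varepsilon$.
- (d) If $y_{k+1}\le0$, then $E_k\le C_1H^3$.

*Proof.* (a) We use the Riccati variable $u_j=y_j/p_j$. We have $u_0\le\frac43$, and $u_j\le1$ for $1\le j\le k$. For $j<k$, the ratio $r_j=p_{j+1}/p_j=\beta+u_j-t_j$ is positive. Hence $t_j\le u_j+1\le3$. Since $u_{j+1}=1-\beta/r_j$,
$$t_j=u_j-u_{j+1}+1+\beta-r_j-\beta/r_j\le u_j-u_{j+1}+(1-\sqrt\beta)^2\le u_j-u_{j+1}+\varepsilon^2 .$$
Telescoping, and using $t_{j-1}\le u_{j-1}+1$ for the last term, gives
$$\sum_{i\le l<j}t_l\le3+\varepsilon^2(j-i)\qquad(0\le i\le j\le k).\tag{16}$$
The bounds on $z_j$ and $w_j$ follow by induction, because $z_0-z_j\le2(3+R)\zeta^2z_0$. In particular $0.8\le v_j\le1$.

(b) The sequence $y_0,\dots,y_{k+1}$ is decreasing. If $j\le k$ and $y_j>4$, then
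$$y_j-y_{j+1}\le\frac{f_j}{p_j}\le\frac{\frac9{16}y_j^2}{\frac34y_j}=\frac34y_j .\tag{17}$$
Considering the cases $y_j>4$, $0<y_j\le4$ and $y_j\le0$, we get $f_{j+1}\ge f_j/16$ for all $j<k$.

By Lemma A.1, there is an absolute $c_0\in(0,1)$ such that $\varepsilon,t_j\le c_0$ implies $t_{j+1}\le1$ and
$$|\log(E_{j+1}/E_j)|\le C(\varepsilon+t_j).\tag{18}$$
The same lemma gives $E_{j+1}\le CE_j$ for every $j<k$. So the upper bound on $\log(E_{j+1}/E_j)$ in (18) holds at every step of the flight, and (16) yields
$$E_j\le e^{C(1+\varepsilon(j-i))}E_i\qquad(0\le i\le j\le k).\tag{19}$$
If $t_j\ge c_0$, then $E_{j+1}\ge f_{j+1}^{3/2}\ge\sqrt{c_0}\,E_j/64$. Hence for $\varepsilon\le c_0$ the lower bound in (18) also holds at every step, and $E_k\ge e^{-C(1+\varepsilon k)}E_0$. For $\varepsilon>c_0$, use $E_k\ge64^{-k}f_0^{3/2}$ instead. Both $E_0$ and $f_0^{3/2}$ are $\Theta(K^3H^3)$, which proves (b).

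(c) We first show that, for $i\le k$ and $Q\ge1$,
$$p_i\le Q/\varepsilon\ \text{ and }\ y_i\le Q\quad\Longrightarrow\quad k-i\le CQ^2/\varepsilon .\tag{20}$$
As $y$ decreases, $p_j\le Q/\varepsilon$ for all $i\le j\le k$. A step with $p_j\ge w_j$ lowers $y$ by at least $f_j/(2p_j)\ge0.4\varepsilon/Q$. A step with $p_j<w_j$ has $t_j\ge0.8/(18\zeta^2H^2)$. By (a), there are at most $1/\varepsilon$ steps of the second kind when $\zeta$ is small. So within $CQ^2/\varepsilon$ steps, either time $k$ is reached or $y\le-1$. From then on, $p$ drops by at least $1$ per step. This proves (20).

Now let $i=\lceil1/\varepsilon\rceil$, and assume $i\le k$, since otherwise (c) is immediate. By (19), $p_i\le E_i/0.8\le CK^3/\varepsilon$. If $y_i>0$, then $p_i\ge\sum_{j=1}^i\beta^{i-j}y_j\ge y_i/(2\varepsilon)$. So (20) applies with $Q=CK^3$.

(d) Choose $j\le k$ with $y_j>0\ge y_{j+1}$. By (17), $y_j\le4$, and so $f_j\le9$. By Lemma 2.1 and (a),
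$$\bar f_j=\varepsilon(p_jy_{j+1}+w_jz_{j+1})\le\varepsilon w_jz_0\le4,\qquad\|m_j\|\le\sqrt{2\bar f_j}\,/\varepsilon\le3/\varepsilon .$$
Thus $E_j\le27H^3$. By (20) with $Q=4$, we have $k-j\le C/\varepsilon$. Now apply (19). ∎

**Choice of constants.** Fix $K_1\ge1$ with $0.9K_1>4C_1^{1/3}$ and $e^{-2C_1}K_1^3>C_1$. Set
$$R=C_1K_1^6+1,\qquad c_1=e^{-C_1(1+R)}.$$
Fix $K_2>K_1$ with $c_1K_2^3>C_1$, and put $\theta=c_1/(4K_2+4)$. All of these are absolute constants. We take $\zeta$ small in terms of them, in particular $\zeta\le\theta/3$.

Consider the runs from $x^1=(-a,\sqrt{2/\mu})$, for $a\in[0,\sqrt\mu]$. Since $d_k$ never vanishes, each state depends continuously on $a$. Call a compact interval of parameters *full at time $k$* if all its runs are launches at time $k$ and their heights fill exactly $[K_1,K_2]$.

**Lemma D.2.** An interval that is full at time $k$ contains one that is full at some time $k'\ge k+1/\varepsilon$. On the smaller interval, $z$ is nonincreasing between these times, and $z_{k'}\ge(1-C\mu/\varepsilon)z_k$.

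*Proof.* Normalize all the launches. This is continuous in $a$, because the sign of $y_k$ is constant on the interval. Let $T\geq1$ be the first time at which some run has $p_T\le0$. Lemma D.1(c), applied to a run of height $K_1$, gives $T\le R/\varepsilon$. All runs are in flight at time $T-1$.

*A run that is still descending.* Take a run of height $K_2$. Parts (b) and (d) at time $T-1$ force $y_T>0$. Hence $p_T\ge y_T>0$, and the same argument at time $T$ gives $y_{T+1}>0$. Moreover $p_T>H$, since otherwise $E_T\le3H^3$, contradicting (b).

*A run that is thrown far.* Move the parameter from this run towards one with $p_T\le0$, and stop when $p_T$ first equals $\theta H$. All runs passed on the way are in flight at time $T$. The final one has $\|m_T\|^2\le2\theta^2H^2$ and $E_T\ge c_1H^3$, so $f_T\ge c_1H^2/2$. Since $y_T\le p_T$, it satisfies
$$y_{T+1}=y_T-\frac{f_Tp_T}{\|m_T\|^2}\le H-\frac{c_1H}{4\theta}=-K_2H .$$

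*The runs in between.* By continuity, there is a subinterval on which $p_T\ge\theta H$ and $y_{T+1}\le0$, with $y_{T+1}=0$ at one end and $y_{T+1}\le-K_2H$ at the other. On it, part (d) gives $f_T\le C_1^{2/3}H^2$, and so $t_T\le C_1^{2/3}/\theta^2$. Together with (a),
$$z_0\ge z_{T+1}\ge(1-C\mu/\varepsilon)z_0\ge0.9z_0 .$$
Parts (b) and (d) and the choice of $K_1$ also give $T\ge1/\varepsilon$. The continuous function $|y_{T+1}|/(H\sqrt{v_{T+1}})$ runs from $0$ to at least $K_2$. Pass to a compact subinterval on which its range is exactly $[K_1,K_2]$.

*These runs are launches.* On this subinterval,
$$4\sqrt{f_T}<0.9K_1H\le|y_{T+1}|\le\sqrt{2f_T}+\sqrt{t_Tf_T}.$$
Hence $t_T>5$ and $y_{T+1}\le-4p_T$. Since $p_{T+1}=\beta p_T+y_{T+1}$, we get $p_{T+1}/y_{T+1}\in[\frac34,1]$. Finally, $\beta^{T+1}\le1/e$ gives
$$0\le w_{T+1}\le(1+\beta^{T+1})\mu z_0/\varepsilon\le2\mu z_{T+1}/\varepsilon .\qquad∎$$

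**Completing the proof.** The first step has
$$\tau_1=\frac{1+a^2/2}{a^2+2\mu}\in\Big[\frac1{3\mu},\frac1{2\mu}\Big].$$
Therefore
$$y_2=(\tau_1-1)a,\qquad p_2=y_2-\beta a/\varepsilon,\qquad z_1/2\le z_2\le z_1,\qquad0\le w_2\le\mu z_1/\varepsilon\le2\mu z_2/\varepsilon .$$
For small $\zeta$ we have $\tau_1-1\ge1/(4\mu)\ge4/\varepsilon$, so $p_2/y_2\in[\frac34,1]$ whenever $a>0$. As $a$ goes from $0$ to $\sqrt\mu$, the ratio $y_2/(H\sqrt{v_2})$ goes from $0$ to at least $H/(4\zeta)\ge K_2$. Hence some interval is full at time $2$.

Applying Lemma D.2 repeatedly gives nested compact intervals. Choose $a$ in their intersection. Its run has infinitely many launches, spaced at least $1/\varepsilon$ apart, and $z_k$ is positive and nonincreasing. Since $\mu/\varepsilon\le\zeta^2$ is small and $\|x^1\|\le z_1\sqrt{1+\mu^2/2}$,
$$\|x^k\|\ge z_k\ge\frac{z_1}2\Big(1-\frac{C\mu}\varepsilon\Big)^{\varepsilon k+1}\ge\frac13e^{-2C\mu k}\|x^1\| .\qquad∎$$

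### D.3 Proof of Theorem 4.3

Lemma 4.1 gives $\mathcal N\ge3/\log(1/\beta)$ for every $\beta\in(0,1)$. Together with Theorem 3.2 and $\varepsilon\le\eta$, this proves the first case. Theorems 3.1 and 4.2 prove the second case, because $1/\varepsilon=O(\kappa^{3/4})$ there.

For the infimum, the choice $\eta=c$ gives $\mathcal N=O(\kappa^{3/4})$. Conversely, if $\eta\ge C$, then $\mathcal N=\Theta(\kappa)$. If $\eta<C$ and $\kappa$ is large, then $\varepsilon\le\frac12$, and so $\mathcal N\ge3/(2\varepsilon)\ge3\kappa^{3/4}/(2C)$. ∎
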